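\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\xs}{x_\star}
\newcommand{\As}{A_\star}
\newcommand{\sigbar}{\overline{\sigma}}

\title{A Short Proof that Gradient Descent Solves the\\
Cubic-Regularized Non-Convex Quadratic Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Carmon and Duchi that gradient descent finds the
global minimum of a cubic-regularized indefinite quadratic, at a rate with
linear, sublinear and eigengap-dependent regimes. We give a short,
self-contained proof with the same hypotheses and constants. The usual
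argument for strongly convex functions bounds the squared distance to the
solution up to a factor at each step, which here may exceed one. The same
factor multiplies the component of the iterate in the bottom eigenspace, and
this keeps the product of the factors bounded. All three regimes follow from
this one recursion, with no need to show that the iterate norms are monotone.
\end{abstract}

\section{Introduction}

Our subject is the problem
\begin{equation}\label{eq:problem}
  \mathop{\rm minimize}_{x\in\R^d}~
  f(x)=\frac12x^TAx+b^Tx+\frac{\rho}{3}\norm{x}^3,
\end{equation}
where $\rho>0$ and the symmetric matrix $A$ may have negative eigenvalues.
Its solution is the step taken by the cubic-regularized Newton
method~\cite{Gr81,NP06,CGT11}. Although $f$ can have saddle points and a
spurious local minimum, Carmon and Duchi~\cite[Theorem 3.1]{CD19} prove that
the iteration
\begin{equation}\label{eq:gd}
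  x_{t+1}=x_t-\eta\nabla f(x_t)=(I-\eta A-\eta\rho\norm{x_t}I)x_t-\eta b
\end{equation}
approaches the global minimum nearly as fast as it would on a convex
function. We give a simpler proof of their theorem.

\subsection{Outline of our contribution}

Let $\xs$ minimize $f$, let $-\gamma$ be the least eigenvalue of $A$, and let
$p_t$ be the length of the component of $x_t$ in the corresponding
eigenspace. In Section~\ref{sec:prel} we show that the single multiplier
$m_t=1+\eta(\gamma-\rho\norm{x_t})$ governs two recursions:
\[
  \norm{x_{t+1}-\xs}^2+2\eta\,[f(x_{t+1})-f(\xs)]\le m_t\norm{x_t-\xs}^2
  \quad\text{and}\quad
  p_{t+1}=m_tp_t+\eta c,
\]
where $c>0$ is a constant. By the first, non-convexity costs at most the
product $m_0\cdots m_{t-1}$. By the second, this product cannot become large
unless $p_t$ does, and once $p_t\ge\gamma/\rho$ we have $m_t\le1$.

We state the theorem in Section~\ref{sec:rates} and finish its proof in
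Section~\ref{sec:proof-main}. The three rates correspond to three lower
bounds on the ratio $[f(x_t)-f(\xs)]/\norm{x_t-\xs}^2$.
Section~\ref{sec:proof-pert} derives the randomized version of the theorem,
which covers the ``hard case.''

\subsection{Related work}

The proof in~\cite{CD19} (whose arXiv numbering we use) has three substantial
parts. The first shows that $\norm{x_t}$ is non-decreasing, through an
induction on the sign pattern of the increments across all eigen-coordinates
and a Taylor expansion of $x_t^T\nabla f(x_t)$ (Appendix~A there). A separate
proof of asymptotic convergence then gives $\norm{x_t}\le\norm{\xs}$. The
second part obtains the linear rate by dividing the trajectory into a growth
phase and a contraction phase (Lemmas 4.1--4.3). The third obtains the other
two rates from a further recursion, with error terms, on a spectral subspace
that depends on the accuracy (Lemmas 4.4--4.5). The survey~\cite{CD20}, the
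simplest treatment we know of, keeps this plan and states the theorem without
the eigengap regime. Our argument uses no norm monotonicity, asymptotic
argument, division into phases or subspace recursion.

Several ingredients are borrowed. From~\cite{CD19} we take the expansion of
$f$ about $\xs$, and the observation that the bottom eigen-coordinate keeps
its sign and grows geometrically while $\rho\norm{x_t}<\gamma$. Their
Lemma~4.1 is also a distance recursion with a norm-dependent factor, though
not the factor $m_t$. Our one-step inequality is the textbook one for
strongly convex functions (see, e.g.,~\cite[Chapter 10]{Be17}), used with a
modulus that varies and may be negative. The quartic growth bound in
Lemma~\ref{lem:growth} is a relative of the H\"olderian error bound of Jiang
and Li~\cite{JL19} for the trust-region problem. They use it to obtain local
rates for methods whose global convergence Beck and Vaisbourd~\cite{BV18}
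established. What we add is the matching of the two multipliers and the proof
built on it.

\section{Preliminaries and basic guarantees}\label{sec:prel}

Norms are Euclidean, and $\beta$ is an upper bound on the operator norm of
$A$. We write $\gamma=-\lambda_{\min}(A)$ and $\gamma_+=\max\{\gamma,0\}$,
and set $b^{(1)}=v_1^Tb$ for a unit eigenvector $v_1$ with eigenvalue
$-\gamma$. The distance from $-\gamma$ to the next distinct eigenvalue is
$\gap$ (infinite if there is none). Since $f$ is coercive it has a global
minimizer $\xs$, and we put
\[
  s=\norm{\xs},\qquad \As=A+\rho sI,\qquad L=\beta+2\rho s,\qquad
  \gap'=\min\{\gap,\rho s\}.
\]
We assume $s>0$, which is automatic when $b\ne0$.

\subsection{Expansion of $f$ and its global minimizers}

For all $x,y\in\R^d$,
\begin{equation}\label{eq:identity}
\begin{split}
  f(y)={}&f(x)+\nabla f(x)^T(y-x)+\frac12(y-x)^T(A+\rho\norm{x}I)(y-x)\\
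  &+\frac\rho6(\norm{y}-\norm{x})^2(\norm{x}+2\norm{y}).
\end{split}
\end{equation}
To see this, write $f(y)$ as the sum of
$\frac12y^T(A+\rho\norm{x}I)y+b^Ty$ and
$\frac\rho3\norm{y}^3-\frac\rho2\norm{x}\norm{y}^2$. The former is a
quadratic with gradient $\nabla f(x)$ at $y=x$. The latter exceeds its value
at $y=x$ by the last term of~\eqref{eq:identity}.

At $x=\xs$ the gradient vanishes, so $\As\xs=-b$ and
\begin{equation}\label{eq:subopt}
  2[f(y)-f(\xs)]=(y-\xs)^T\As(y-\xs)+\frac\rho3(\norm{y}-s)^2(s+2\norm{y}).
\end{equation}
Every vector not orthogonal to $\xs$ is a multiple of some $y-\xs$ with
$\norm{y}=s$. Hence~\eqref{eq:subopt} and continuity give the classical
condition $\As\succeq0$, that is, $\rho s\ge\gamma$
(cf.~\cite[Theorem 3.1]{CGT11}).

\subsection{Properties of gradient descent}\label{sec:gd}

Suppose that $b^{(1)}\ne0$, and let $u=-b/\norm{b}$. Let $R$ and $R_c$ be the
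unique positive solutions of
\[
  \rho R^2-\beta R=\norm{b}
  \qquad\text{and}\qquad
  \rho R_c^2+(u^TAu)R_c=\norm{b}.
\]
The following assumptions are those of~\cite{CD19}. Together with
$b^{(1)}\neq0$, they are in force in all our lemmas.

\begin{assumption}\label{a:step}
$0<\eta\le\frac{1}{4(\beta+\rho R)}$.
\end{assumption}
\begin{assumption}\label{a:init}
$x_0=r_0u$ for some $r_0\in[0,R_c]$.
\end{assumption}

We abbreviate
\[
  F_t=f(x_t)-f(\xs),\qquad D_t=\norm{x_t-\xs}^2,\qquad
  m_t=1+\eta(\gamma-\rho\norm{x_t}).
\]
The first lemma collects routine consequences of the assumptions.

\begin{lemma}\label{lem:basic}
We have $R_c\le s\le R$, $D_0\le2s^2$ and $F_0\le Ls^2/2$. For every
$t\ge0$,
\begin{equation}\label{eq:descent}
  \frac34\le m_t\le\frac54
  \qquad\text{and}\qquad
  F_{t+1}\le F_t-\frac\eta2\norm{\nabla f(x_t)}^2.
\end{equation}
\end{lemma}

\begin{proof}
From $\norm{b}=\norm{\As\xs}\ge(\rho s-\beta)s$ we get $s\le R$. Next,
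$0\le\xs^T\As\xs=\norm{b}\,u^T\xs\le\norm{b}s$, so Cauchy--Schwarz gives
$\norm{b}^2=(u^T\As\xs)^2\le(u^T\As u)\norm{b}s$. This says that
$\rho s^2+(u^TAu)s\ge\norm{b}$, or $s\ge R_c$. Thus $\norm{x_0}\le s$ and
$x_0^T\xs\ge0$, whence $D_0\le2s^2$. The function $r\mapsto f(ru)$ decreases
on $[0,R_c]$, so $F_0\le f(0)-f(\xs)\le Ls^2/2$ by~\eqref{eq:subopt}.

If $r=\norm{x_t}\le R$, then~\eqref{eq:gd} gives
$\norm{x_{t+1}}\le(1+\eta\beta-\eta\rho r)r+\eta\norm{b}$. The right side is
increasing in $r\in[0,R]$ and equals $R$ at $r=R$. So all iterates lie in the
ball of radius $R$, and $|m_t-1|\le\eta(\beta+\rho R)\le1/4$. On this ball
$\norm{\nabla^2f}\le\beta+2\rho R\le1/\eta$, and Taylor's theorem gives the
decrease in~\eqref{eq:descent}.
\end{proof}

Let $\Pi$ be the orthogonal projection onto the kernel of $A+\gamma I$, and
write $\Pi b=-cv$, where $\norm{v}=1$ and $c\ge|b^{(1)}|>0$. Applying $\Pi$
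to $\As\xs=-b$ gives $(\rho s-\gamma)\Pi\xs=cv$. Therefore $\rho s>\gamma$,
and $\Pi\xs=p_\star v$ with $p_\star>0$. We can now derive the two
recursions.

\begin{lemma}\label{lem:step}
For every $t\ge0$ we have $\Pi x_t=p_tv$ with $p_t\ge0$, and
\begin{align}
  p_{t+1}&=m_tp_t+\eta c,\label{eq:p}\\
  D_{t+1}+2\eta F_{t+1}&\le m_tD_t.\label{eq:D}
\end{align}
\end{lemma}

\begin{proof}
We have $\Pi x_0=(r_0c/\norm{b})v$, and projecting~\eqref{eq:gd} gives
$\Pi x_{t+1}=m_t\Pi x_t+\eta cv$. Since $m_t>0$, the claims about $p_t$
follow. Now take $x=x_t$ and $y=\xs$ in~\eqref{eq:identity}, drop the last
term and use $A\succeq-\gamma I$:
\[
  2\nabla f(x_t)^T(x_t-\xs)\ge2F_t+(\rho\norm{x_t}-\gamma)D_t.
\]
Together with~\eqref{eq:descent}, this yields
\begin{align*}
  D_{t+1}&=D_t-2\eta\nabla f(x_t)^T(x_t-\xs)+\eta^2\norm{\nabla f(x_t)}^2\\
  &\le m_tD_t-2\eta F_t+2\eta(F_t-F_{t+1}).\qedhere
\end{align*}
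\end{proof}

\section{Non-asymptotic convergence rates}\label{sec:rates}

For a target accuracy $\eps>0$, define
\[
  Q=\frac{Ls^2}{\eps},\qquad \nu=\frac{\eps}{10s^2},\qquad
  \kappa=\max\Big\{\rho s-\gamma,~\nu,~\sqrt{\nu\,\gap'}\Big\}.
\]
The three entries of $\kappa$ give the linear, sublinear and
eigengap-dependent regimes.

\begin{theorem}[{\cite[Theorem 3.1]{CD19}}]\label{thm:main}
Suppose that $b^{(1)}\ne0$ and that Assumptions~\ref{a:step}
and~\ref{a:init} hold. Set $G=1+\gamma_+^2/(4\rho|b^{(1)}|)$. For every
$\eps>0$, we have $f(x_t)\le f(\xs)+\eps$ whenever
\[
  t\ge\frac{6\log(GQ)}{\eta\kappa}
  =\frac{6\log G+6\log Q}{\eta}\,
  \min\Bigg\{\frac1{\rho s-\gamma},~\frac{10s^2}{\eps},~
  \sqrt{\frac{10s^2}{\eps\,\gap'}}\Bigg\}.
\]
\end{theorem}

The terms $6\log G$ and $6\log Q$ are exactly $\tau_{\rm grow}(b^{(1)})$ and
$\tau_{\rm conv}(\eps)$ of~\cite{CD19}. The statement there selects one entry
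of the minimum by cases, so it is contained in the one above.

When $b^{(1)}$ is small or zero, Carmon and Duchi perturb $b$ at random. The
resulting guarantee is a consequence of Theorem~\ref{thm:main}. We spell out
three conditions that their derivation also uses: $d\ge3$, $\eps\le Ls^2/2$,
and that the assumptions refer to the perturbed instance.

\begin{theorem}[{cf.~\cite[Theorem 3.2]{CD19}}]\label{thm:pert}
Let $b$ be arbitrary, $d\ge3$, $0<\eps\le Ls^2/2$ and
$\delta,\sigbar\in(0,1]$. Put $\tilde b=b+\sigma q$, where $q$ is a uniformly
random unit vector and $\sigma=\sigbar\rho\eps^2/(200L^2s^2)$. Let
$\tilde x_t$ be the gradient descent iterates for the instance
$(A,\tilde b,\rho)$, under Assumptions~\ref{a:step} and~\ref{a:init} for that
instance. With probability at least $1-\delta$, we have
$f(\tilde x_t)\le f(\xs)+(1+\sigbar)\eps$ whenever
\[
  t\ge(1+\sqrt{\sigbar})\,\frac{6\log H+20\log Q}{\eta\kappa},
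  \qquad\text{where}\quad
  H=1+\mathbb{I}_{\{\gamma>0\}}\frac{50\sqrt d}{\sigbar\delta}.
\]
\end{theorem}

\section{Proofs of main results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

To iterate~\eqref{eq:D}, we need a bound on the product
$P_t=m_0\cdots m_{t-1}$ (with $P_0=1$) and a comparison between $F_t$ and
$D_t$. The next two lemmas provide them.

\begin{lemma}\label{lem:product}
For every $t\ge0$ we have $P_t\le5G$ and $D_t\le5s^2$. In particular,
$\norm{x_t}\le4s$.
\end{lemma}

\begin{proof}
First, $P_t\le1+\gamma_+p_t/c$. This is clear for $t=0$, and if it holds at
time $t$, then by~\eqref{eq:p},
\[
  P_{t+1}\le m_t+\frac{\gamma_+m_tp_t}{c}
  \le1+\eta\gamma_++\frac{\gamma_+m_tp_t}{c}
  =1+\frac{\gamma_+p_{t+1}}{c}.
\]
We now prove the two bounds by induction; both hold at $t=0$. If $m_t\le1$,
then $P_{t+1}\le P_t$, and $D_{t+1}\le D_t$ by~\eqref{eq:D}. If $m_t>1$, then
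$p_t\le\norm{x_t}<\gamma/\rho\le s$, and so
\[
  P_{t+1}\le\frac54\Big(1+\frac{\gamma_+^2}{\rho c}\Big)\le5G
  \qquad\text{and}\qquad
  D_{t+1}\le\frac54(2s)^2=5s^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:growth}
For every $t\ge0$,
\[
  (\rho s-\gamma)D_t\le2F_t\le2LD_t
  \qquad\text{and}\qquad
  \gap'\,D_t^2\le26s^2F_t.
\]
\end{lemma}

\begin{proof}
Write $e=x_t-\xs$ and $r=\norm{x_t}\le4s$, so that~\eqref{eq:subopt} reads
\[
  2F_t=e^T\As e+\frac\rho3(r-s)^2(s+2r).
\]
The first term lies between $(\rho s-\gamma)D_t$ and $(\beta+\rho s)D_t$, and
the second between $0$ and $3\rho sD_t$. This proves the first claim.

For the second claim, which only the eigengap regime requires, set
$w=\norm{(I-\Pi)e}$ and $z=|r^2-s^2|/(3s)$. We have $e^T\As e\ge\gap'\,w^2$,
and $r\le4s$ implies $s+2r\ge(r+s)^2/(3s)$. Hence
\[
  2F_t\ge\gap'\,w^2+\rho sz^2\ge\gap'\,(w^2+z^2).
\]
Recall that $\Pi e=(p_t-p_\star)v$ with $p_t,p_\star\ge0$. If
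$p_t\ge p_\star$, then $e^T\xs\ge-sw$, so
\[
  D_t=r^2-s^2-2e^T\xs\le r^2-s^2+2sw.
\]
If $p_t<p_\star$, then $e^Tx_t\le rw$, so
\[
  D_t=s^2-r^2+2e^Tx_t\le(s-r)(s+r-2w)+2sw.
\]
Since $0\le w\le r+s$, both cases give $D_t\le|r^2-s^2|+2sw=s(3z+2w)$. By
Cauchy--Schwarz, $D_t^2\le13s^2(w^2+z^2)\le26s^2F_t/\gap'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $F_T>\eps$; we show that $T<6\log(GQ)/(\eta\kappa)$. By
Lemma~\ref{lem:basic}, $\eps<F_t\le Ls^2/2$ for all $t\le T$, and in
particular $Q>2$. For these $t$, Lemmas~\ref{lem:product}
and~\ref{lem:growth} and the inequality $10\nu s^2=\eps<F_t$ give
\[
  (\rho s-\gamma)D_t\le2F_t,\qquad
  \nu D_t\le5\nu s^2\le2F_t,\qquad
  \nu\,\gap'\,D_t^2\le26\nu s^2F_t\le(2F_t)^2.
\]
In other words $\kappa D_t\le2F_t$. So~\eqref{eq:D} yields
$(1+\eta\kappa)D_{t+1}\le m_tD_t$ for $t<T$, and therefore
\[
  \eps<F_T\le LD_T\le\frac{LP_TD_0}{(1+\eta\kappa)^T}
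  \le\frac{10GLs^2}{(1+\eta\kappa)^T}.
\]
As $GQ>2$, we conclude that
\begin{equation}\label{eq:final}
  (1+\eta\kappa)^T<10GQ\le(GQ)^5.
\end{equation}
Each of $\rho s-\gamma$, $\nu=L/(10Q)$ and $\gap'$ is at most $\beta+\rho R$.
Thus $\eta\kappa\le1/4$ and $\log(1+\eta\kappa)\ge\frac56\eta\kappa$. Taking
logarithms in~\eqref{eq:final} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pert}}\label{sec:proof-pert}

We follow the reduction in~\cite{CD19}, with a shorter argument for the
stability of $s$. Tildes mark the quantities of the perturbed instance. Let
$\theta=\sqrt{\sigbar}$, and note that $Q\ge2$ and
$\sigma=\sigbar\rho s^2/(200Q^2)$.

\paragraph{The rate.}
Add~\eqref{eq:subopt} for $f$ at $\tilde x_\star$ to its counterpart for
$\tilde f$ at $\xs$, and discard the quadratic forms:
\[
  \rho(s-\tilde s)^2(s+\tilde s)\le2\sigma q^T(\xs-\tilde x_\star)
  \le2\sigma(s+\tilde s).
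\]
Hence $|s-\tilde s|\le\sqrt{2\sigma/\rho}=\theta s/(10Q)$, which is at most
$\theta s/20$ and at most $\theta\nu/(2\rho)$. The first of these bounds
gives $\tilde\nu\ge\nu/(1+\theta)$ and
$\widetilde{\gap}{}'\ge\gap'/(1+\theta)$. If $\rho s-\gamma\ge\nu$, the
second gives
$\rho\tilde s-\gamma\ge(1-\theta/2)(\rho s-\gamma)\ge(\rho s-\gamma)/(1+\theta)$;
otherwise $\rho s-\gamma$ does not attain the maximum defining $\kappa$. In
either case $\tilde\kappa\ge\kappa/(1+\theta)$.

\paragraph{The logarithmic terms.}
For $d\ge3$, the density of $v_1^Tq$ at $a\in(-1,1)$ is
\[
  \frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}(1-a^2)^{(d-3)/2}
  \le\sqrt{\frac{d}{2\pi}}\le\frac{\sqrt d}{2}.
\]
So $|\tilde b^{(1)}|\ge\sigma\delta/\sqrt d$ with probability at least
$1-\delta$. On this event, $\gamma_+\le\mathbb{I}_{\{\gamma>0\}}\rho s$
implies $\tilde G\le HQ^2$. Also $\tilde Q\le(21/20)^3Q\le Q^{4/3}$, so
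$6\log(\tilde G\tilde Q)\le6\log H+20\log Q$. Theorem~\ref{thm:main} now
gives $\tilde f(\tilde x_t)\le\tilde f(\tilde x_\star)+\eps\le\tilde f(\xs)+\eps$
for all $t$ in the stated range.

\paragraph{The objective value.}
Lemma~\ref{lem:product} gives $\norm{\tilde x_t}\le4\tilde s\le5s$. Using
$\rho s^3\le Q\eps$, we obtain
\[
  f(\tilde x_t)-f(\xs)\le\eps+\sigma\norm{\tilde x_t-\xs}
  \le\eps+6\sigma s\le(1+\sigbar)\eps,
\]
as required.\qed

\section{Discussion}

If $A\succeq0$, then $m_t\le1$ for all $t$, and our proof is an ordinary
convex analysis of gradient descent. For indefinite $A$ the same analysis
runs with the initial squared distance inflated by at most $5G$. This
explains why non-convexity enters the iteration count only through $\log G$.
The first inequality in~\eqref{eq:final} also shows that $6\log(GQ)$ in
Theorem~\ref{thm:main} may be replaced by $\frac65\log(10GQ)$.

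Our argument does not show that $\norm{x_t}$ is non-decreasing. That result
of~\cite{CD19} is of independent interest, but the convergence rates do not
depend on it.

\begin{thebibliography}{9}

\bibitem{Be17}
A.~Beck.
\newblock \emph{First-Order Methods in Optimization}.
\newblock SIAM, 2017.

\bibitem{BV18}
A.~Beck and Y.~Vaisbourd.
\newblock Globally solving the trust region subproblem using simple
first-order methods.
\newblock \emph{SIAM Journal on Optimization}, 28(3):1951--1967, 2018.

\bibitem{CD19}
Y.~Carmon and J.~C. Duchi.
\newblock Gradient descent finds the cubic-regularized non-convex Newton step.
\newblock \emph{SIAM Journal on Optimization}, 29(3):2146--2178, 2019.
arXiv:1612.00547.

\bibitem{CD20}
Y.~Carmon and J.~C. Duchi.
\newblock First-order methods for nonconvex quadratic minimization.
\newblock \emph{SIAM Review}, 62(2):395--436, 2020. arXiv:2003.04546.

\bibitem{CGT11}
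C.~Cartis, N.~I.~M. Gould, and P.~L. Toint.
\newblock Adaptive cubic regularisation methods for unconstrained
optimization. Part I: motivation, convergence and numerical results.
\newblock \emph{Mathematical Programming}, 127:245--295, 2011.

\bibitem{Gr81}
A.~Griewank.
\newblock The modification of Newton's method for unconstrained optimization
by bounding cubic terms.
\newblock Technical Report NA/12, University of Cambridge, 1981.

\bibitem{JL19}
R.~Jiang and X.~Li.
\newblock H\"olderian error bounds and Kurdyka--{\L}ojasiewicz inequality for
the trust region subproblem.
\newblock arXiv:1911.11955, 2019.

\bibitem{NP06}
Y.~Nesterov and B.~Polyak.
\newblock Cubic regularization of Newton method and its global performance.
\newblock \emph{Mathematical Programming}, 108:177--205, 2006.

\end{thebibliography}

\end{document}
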